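\documentclass{article}
\usepackage{times}
\usepackage{amsmath, amsthm, amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{definition}[thm]{Definition}
\newtheorem{lemma}[thm]{Lemma}

\def\X{{\mathcal{X}}}
\def\R{{\mathbb{R}}}

\title{Incremental Clustering: A Lower Bound from Two Spheres}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A clustering is {\it nice} if each point is closer to all members of its own cluster than to any outsider. Ackerman and Dasgupta proved that deterministic incremental algorithms with bounded memory cannot detect such clusterings, and that in $\R^p$ the task takes at least $2^{c_o p-1}$ bits, for some constant $c_o>0$. We give a short proof of their theorem, using only points on two unit spheres and two points outside them. The proof yields $c_o = 1$. It also shows that no finite amount of memory suffices in the plane, and it extends to randomized algorithms.
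\end{abstract}

\section{Introduction}

An incremental clustering method reads its data once and must forget most of it. It is natural to ask which kinds of cluster structure survive this loss. A basic test case is the {\it strict separation} property of Balcan et al.~\cite{BBV}, also called {\it niceness}, which linkage methods can exploit when the whole data set is at hand. Ackerman and Dasgupta~\cite[Theorem 3.8]{AD} showed that a deterministic learner with bounded memory cannot recover a nice 3-clustering, even one that is promised to be unique.

Their proof, the only one we know of, has three parts. It introduces {\it $M$-configurations}, point sets obeying four distance conditions, and determines when certain of their subsets have a nice 2-clustering. It then applies the pigeonhole principle twice, once in each of two distant configurations. Finally, a separate lemma, with proof deferred to the supplementary material, places exponentially large configurations in Euclidean space.

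We shorten this route in two ways. First, we work with points on a sphere, where a single inequality settles all the distance comparisons that matter (Lemma~\ref{lemma:spheres}). The points need not be spread apart, so there is no embedding or packing to construct. Second, we let each bit of a string decide {\it which of two spheres} receives a point. Every input then has a unique nice 3-clustering, and one application of the pigeonhole principle finishes the argument (Theorem~\ref{thm:linear}). The theorem of \cite{AD} follows with an explicit constant, and with unbounded memory requirements from dimension two onwards (Theorem~\ref{thm:main}). Section~\ref{sec:more} gives some extensions, none of which is needed for this result.

Several ingredients come from earlier work. From \cite{AD} we keep the plan of using two distant groups, exactly one of which can be split, with late arrivals that test for the presence of an earlier point. Recovering a chosen bit from the learner's memory is the standard reduction from the indexing problem~\cite{KNR}. Encoding bits by points on a circle or sphere is familiar from streaming lower bounds for the diameter and related quantities, due to Feigenbaum et al.~\cite{FKZ} and to Agarwal and Sharathkumar~\cite{AS}. A query point at three times the radius appears in the $k$-center lower bound of Heinrich et al.~\cite[Theorem 21]{HMS}. Our contribution is to fit these devices to nice clusterings.

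\section{Definitions}

A data set $D$ is a finite subset of a metric space $(\X,d)$. A \emph{$k$-clustering} partitions $D$ into $k$ nonempty clusters, and $x \sim y$ means that $x$ and $y$ share a cluster. In $\R^p$ we always use the $\ell_2$ metric.

\begin{definition}[Nice clustering]
A clustering of $D$ is \emph{\bf nice} if $d(x,y) < d(x,z)$ for all $x,y,z \in D$ with $x \sim y$ and $x \not\sim z$. Equivalently,
\begin{equation}
x \sim y \ \text{ and } \ d(x,z) \leq d(x,y) \quad \Longrightarrow \quad x \sim z. \tag{$*$}
\end{equation}
\end{definition}

As in \cite{AD}, an \emph{incremental algorithm with $b$ bits of memory} receives the points of $D$ one by one, and all that it retains between arrivals is a {\it state} in $\{0,1\}^b$. After the last arrival it reports a clustering of $\X$, for instance through a list of centers, and this is judged by its restriction to $D$. There is no limit on computation.

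\begin{definition}
An incremental algorithm is \emph{\bf nice-detecting} if, whenever it is given $k$ and a data set with exactly one nice $k$-clustering, it reports that clustering, regardless of the order of the points.
\end{definition}

\section{The memory needed to detect nice clusterings}
\label{sec:main}

The idea can be seen on the real line. The set $\{-1,3\}$ splits nicely in two. The set $\{-1,1,3\}$ does not, since its middle point is equally far from both ends. Now regard this line as an axis of a unit sphere centered at $0$. Every point of the sphere other than $1$ is more than a diameter away from $3$, so adding such points does not disturb the split. The pair $-1,3$ therefore tests whether one particular point of the sphere is in the data, and the axis can be chosen after the rest of the data has gone by.

Fix unit vectors $v_1, \ldots, v_n \in \R^p$, no two of them equal or opposite, and two points $c_0, c_1 \in \R^p$ at distance $11$.

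\begin{definition}
For $s \in \{0,1\}^n$ and $1 \leq j \leq n$, the data set $D(s,j)$ consists of $n+4$ distinct points, presented as follows:
\begin{quote}
\begin{tabbing}
Batch 1: \ \ \= $c_{s_i} + v_i$, for $i = 1, \ldots, n$ \\
Batch 2:     \> $c_a - v_j$ and $q_a = c_a + 3v_j$, for $a = 0,1$
\end{tabbing}
\end{quote}
\end{definition}

Batch 1 depends only on $s$, and batch 2 only on $j$. Write $B_a = \{c_a + v_i : s_i = a\} \cup \{c_a - v_j\}$ for the data on the unit sphere around $c_a$, and call $G_a = B_a \cup \{q_a\}$ a {\it group}. Each group has diameter at most $4$, while the two groups are at least $11-3-3 = 5$ apart. Since $\|3v_j - u\|^2 = 10 - 6\langle u, v_j \rangle$ for every unit vector $u$, we have
\begin{equation}
d(x,y) \leq 2 \leq d(x,q_a) \quad \text{for all } x,y \in B_a,
\label{eq:key}
\end{equation}
and the second inequality is strict unless $x = c_a + v_j$.

\begin{lemma}
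$D(s,j)$ has exactly one nice 3-clustering, namely $\{G_{1-a}, B_a, \{q_a\}\}$ with $a = 1 - s_j$.
\label{lemma:spheres}
\end{lemma}
\begin{proof}
Consider any nice 3-clustering. A cluster containing both $x \in G_0$ and $y \in G_1$ would contain all the data, by $(*)$ applied at $x$ and at $y$. Hence one group is a cluster and the other, say $G_a$, is cut in two. If $q_a \sim x$ for some $x \in B_a$, then (\ref{eq:key}) and $(*)$ put all of $G_a$ in the cluster of $x$. So the two pieces must be $B_a$ and $\{q_a\}$.

This leaves two candidates, one for each $a$. The distance between the groups exceeds their diameters, so candidate $a$ is nice exactly when $d(x,y) < d(x,q_a)$ for all $x,y \in B_a$. If $a \neq s_j$, then $c_a + v_j \notin B_a$, and the condition holds by (\ref{eq:key}). If $a = s_j$, it fails for $x = c_a + v_j$ and $y = c_a - v_j$, where both distances equal $2$.
\end{proof}

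Thus the correct clustering reveals $s_j$, and the learner has to remember all of $s$.

\begin{thm}
A deterministic incremental algorithm that finds the nice 3-clustering of every $D(s,j)$ has at least $n$ bits of memory.
\label{thm:linear}
\end{thm}
\begin{proof}
With fewer than $n$ bits, two strings $s \neq s'$ lead to the same state after batch 1. Choose $j$ with $s_j \neq s'_j$. The algorithm gives the same answer on $D(s,j)$ and $D(s',j)$. But by Lemma~\ref{lemma:spheres}, the points $q_0$ and $c_0 - v_j$ belong together in one of these data sets and apart in the other.
\end{proof}

It remains to choose the vectors. The following statement contains Theorem 3.8 of \cite{AD}, with $c_o = 1$.

\begin{thm}
For every $p \geq 1$, a deterministic nice-detecting incremental algorithm for $\R^p$ needs at least $2^{p-1}$ bits of memory. For $p \geq 2$, no finite number of bits is enough. In particular, no deterministic algorithm with bounded memory is nice-detecting in all metric spaces. These claims hold already for $k=3$.
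\label{thm:main}
\end{thm}
\begin{proof}
Apply Theorem~\ref{thm:linear} to the $2^{p-1}$ vectors $(1, \pm 1, \ldots, \pm 1)/\sqrt{p}$. When $p \geq 2$, there are infinitely many unit vectors with positive first coordinate, so we may instead take $n$ as large as we like.
\end{proof}

\section{Further consequences of the construction}
\label{sec:more}

\subsection{The bound is not about numerical precision}

A learner with finitely many bits cannot even write down arbitrary real centers, and one might suspect that this is what Theorem~\ref{thm:main} exploits. However, all the sets $D(s,j)$ lie in a fixed space of $6n$ points, namely $c_a + t v_i$ with $t \in \{-1,1,3\}$, which the learner may know in advance. On this space $6n$ bits can record the entire data set, so Theorem~\ref{thm:linear} is tight up to a constant factor. For the bound $2^{p-1}$, we may scale by $\sqrt{p}$ and put the centers at $(3,\ldots,3)$ and $(14,\ldots,14)$. All the data then lies in $\{0,1,\ldots,17\}^p$.

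Moreover, the proof counts only the states at the end of batch 1, and inspects the answer only on two points of batch 2. It therefore applies to a learner that can hold $m$ input points exactly, in addition to $b$ bits. Such a learner has at most $(2n+1)^m 2^b$ states after batch 1, and so needs $b + m \log_2(2n+1) \geq n$.

\subsection{Randomized algorithms}

Lemma~\ref{lemma:spheres} is a reduction from indexing, so the usual entropy argument for that problem can replace the pigeonhole principle. Let $h$ denote the binary entropy function.

\begin{thm}
Suppose a randomized incremental algorithm with $b$ bits of memory finds the nice 3-clustering of each $D(s,j)$ with probability at least $1-\delta$, where $\delta < 1/2$. Then $b \geq (1-h(\delta))n$.
\end{thm}
\begin{proof}
Draw $s$ uniformly and independently of the algorithm's coins $R$, and let $\sigma$ be the state after batch 1. For each $j$, continuing the run on batch 2 gives a guess for $s_j$ that depends only on $(\sigma,R)$ and errs with probability at most $\delta$. Fano's inequality gives $H(s_j \mid \sigma, R) \leq h(\delta)$, whence
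$$ n = H(s \mid R) \leq H(\sigma \mid R) + \sum_{j=1}^n H(s_j \mid \sigma,R) \leq b + n\,h(\delta). $$
\end{proof}

\subsection{More than three clusters}

The same bounds hold for every $k \geq 3$. Suppose we append a point $z$ whose distance from the data exceeds the diameter of the data. By $(*)$, a cluster containing $z$ and another point contains everything. On the other hand, adding or deleting the cluster $\{z\}$ preserves niceness. So the nice $(\ell+1)$-clusterings of the new set are precisely the nice $\ell$-clusterings of the old one, with $\{z\}$ added. Do this $k-3$ times at the end of batch 2. Since the sets $D(s,j)$ lie in a common bounded region, the same extra points serve for all $s$ and $j$.

\subsection{Spaces containing two $M$-configurations}

On the way to their result, Ackerman and Dasgupta show that $M/2$ bits are insufficient in any space with two $M$-configurations at distance at least $4$~\cite[Theorem 3.6]{AD}. Here an $M$-configuration consists of points $q, x_1, \ldots, x_M, y_1, \ldots, y_M$ with all distances in $[1,2]$, such that $q$ is farther than $3/2$ from the others, points with different indices are within $3/2$ of each other, and $d(x_i,y_i) > d(x_i,q)$ for all $i$. Our encoding also works in this setting, and recovers their bound whenever $M \geq 3$.

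\begin{thm}
In a space with two $M$-configurations at distance at least $4$, a deterministic nice-detecting algorithm needs at least $M-1$ bits, already for $k=3$.
\end{thm}
\begin{proof}
Mark the configurations by a superscript $a \in \{0,1\}$. Given $s \in \{0,1\}^{M-1}$ and $j < M$, let batch 1 be the points $x_i^{s_i}$ for $i < M$, and let batch 2 be $q^a, x_M^a, y_j^a$ for $a=0,1$. Let $G_a$ be the data from configuration $a$, and $B_a = G_a \setminus \{q^a\}$.

As in Lemma~\ref{lemma:spheres}, a nice 3-clustering keeps one group whole and cuts the other, $G_a$, in two. If $q^a \sim x \in B_a$, then $(*)$ at $x$ brings $x_M^a$ into this cluster, and $(*)$ at $x_M^a$ brings in all of $B_a$. So the pieces are $B_a$ and $\{q^a\}$. For $a \neq s_j$ this candidate is nice, because the points of $B_a$ have different indices. For $a = s_j$ it is not, because $d(x_j^a,y_j^a) > d(x_j^a,q^a)$. Hence the nice 3-clustering is unique, and $q^0 \sim x_M^0$ exactly when $s_j = 0$. As in Theorem~\ref{thm:linear}, different strings $s$ must lead to different states.
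\end{proof}

\end{document}
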